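# A short proof of the convergence rates of penalized splines for functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiao (*Bernoulli*, 2020) obtained $L_2$ and uniform convergence rates for penalized spline estimators of the mean function of functional data, under both fixed and random designs. We prove these four theorems together, by one short and self-contained argument and under somewhat weaker assumptions. The key estimate, a bound on the inverse of the penalized Gram matrix, is obtained by multiplying a column of that inverse by a linear weight. The four companion theorems for the covariance function follow from the same lemmas.

*Keywords:* $L_2$ convergence; commutator; functional data analysis; penalized splines; uniform convergence

## 1. Introduction

The accuracy with which the mean of a sample of curves can be estimated depends on the number of curves and on how often each is observed. The minimax rates were found in [1], and the theory for local linear smoothers was developed in [11,18]. For the P-splines of [6], the corresponding theory is due to Xiao [15]. It allows general weights and sparse or dense sampling, and it covers the whole range from regression splines to smoothing splines.

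The proof in [15] rests on nine technical lemmas. The central one, Lemma A.6, bounds the entries and row sums of the inverse penalized Gram matrix. It is quoted from Xiao and Nan [17] and builds on the exponential decay of the inverse unpenalized Gram matrix [19]. Other lemmas supply refined approximation estimates from [14] and the convergence of three weighted empirical distribution functions. The main stochastic step for uniform convergence and all the covariance proofs are in a supplement.

Later work has used Hilbert space arguments, in [7,10] for independent observations and in [9] for functional data. The closest of these, [9], treats general convex losses with a derivative penalty. It gives the $L_2$ rate in probability, under the random design with equal weight per subject. These arguments do not give the uniform rates of [15]. In ordinary regression, control in the supremum norm has been obtained through Green's functions and equivalent kernels [5,13].

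The contribution of this paper is a simpler proof of the theorems of [15]. It has three ingredients.

First, we bound the inverse penalized Gram matrix directly (Lemma A.1). Only an $\ell_1$ bound on its columns is needed, and one linear weight is enough to obtain it. The proof uses no exponential decay, eigenvalue asymptotics or equivalent kernel. It does not separate light from heavy penalties, or the boundary from the interior. Weighting by distance is a classical device for Schrödinger operators [3], finite elements [12] and localized matrices [8], and our passage from weighted $\ell_2$ to $\ell_1$ is the usual proof of Carlson's inequality [2]. The resulting bounds are in substance those of [17], as reported in [15].

Second, we write the error of the estimator as its bias plus a combination, with bounded total weight, of finitely many sums of independent variables. This one representation gives both modes of convergence under both designs. It needs no empirical distribution functions and no discretization of the time interval. It comes from comparing the penalized Gram matrix with its population version, an idea used in the proof of Theorem 3.4 of [15].

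Third, we treat each subject as a single term. Minkowski's inequality then replaces the calculation of covariances within a subject, and the truncation argument of [11,18] is applied once, to whole subjects.

Beyond elementary properties of B-splines, we use only textbook probability: the inequalities of Bernstein and Doob and the strong law of large numbers.

### 1.1. Functional data model

Let $\mathcal T=[0,1]$. The observations are
$$
Y_{ij}=\mu(T_{ij})+e_{ij},\qquad e_{ij}=X_i(T_{ij})+\epsilon_{ij},\qquad 1\le j\le N_i,\quad 1\le i\le n,
$$
where the random functions $X_i$ have mean zero and covariance function $\sigma$. The sequence $(X_i)_{i\ge1}$ and the array $(\epsilon_{ij})_{i,j\ge1}$ do not depend on $n$. The counts $N_i$, the weights and the tuning parameters are non-random and may depend on $n$. We write $\underline T$ for the collection of design points and $\bar N=n^{-1}\sum_iN_i$.

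### 1.2. Notation

A prime denotes transposition. For a function, $\|\cdot\|$ is the supremum norm. For a vector, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_{\max}$ have their usual meanings. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum and $\|\cdot\|_{\rm op}$ is the operator norm.

We write $a\preceq b$ if $a\le Cb$ for all large $n$, with $C$ independent of $n$ and of all running indices. We write $a\simeq b$ if also $b\preceq a$.

### 1.3. Organization of the paper

Section 2 defines the estimators. Sections 3 and 4 state the theorems for the mean and covariance functions, numbered as in [15]. All proofs are in the Appendix.

## 2. Penalized spline estimators

### 2.1. Mean function estimation

Fix integers $m,p,q$ with $1\le q\le p\wedge m$. Let $h=1/(K-m+1)\simeq K^{-1}$. Let $B(t)=\{B_1(t),\dots,B_K(t)\}'$ be the B-splines of order $m$ on the equally spaced knots $h\mathbb Z$, where $B_k$ has support $[(k-m)h,kh]$. We use the following standard facts [4].

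* **(B1)** $B_k\ge0$, $\int B_k\le h$, and $\sum_kB_k=1$ on $\mathcal T$. The total variation of $B_k$ is at most 2.
* **(B2)** Polynomials of degree less than $m$ are splines. On each knot interval, the $m$ B-splines that do not vanish there form a basis of these polynomials. By equivalence of norms on $\mathbb R^m$, it follows that $\|B'y\|\simeq\|y\|_{\max}$ and $\|B'y\|_{L_2}^2\simeq h\|y\|_2^2$.
* **(B3)** For $m\ge2$, the derivative of $B'y$ is the spline of order $m-1$ with coefficients $Dy$, where $(Dy)_l=(y_{l+1}-y_l)/h$.

Take weights $w_i>0$ with $\sum_iN_iw_i=1$, a smoothing parameter $\lambda\ge0$, and the difference penalty $P=h(D^q)'D^q$. The estimator is $\widehat\mu=B'\widehat\theta$, where $\widehat\theta$ minimizes
$$
\sum_{i,j}w_i\{Y_{ij}-B'(T_{ij})\theta\}^2+\lambda\theta'P\theta .
$$
Thus
$$
\widehat\theta=H_n^{-1}\sum_{i,j}w_iB(T_{ij})Y_{ij},\qquad H_n=G_n+\lambda P,\qquad G_n=\sum_{i,j}w_iB(T_{ij})B'(T_{ij}).
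$$
The proofs show that $H_n$ is invertible for large $n$.

**Remark.** Here $\theta'P\theta$ is $h^{1-2q}$ times the sum of squared $q$th differences of $\theta$. This is the scaling of [14]. The factor is not displayed in [15], but the results there presuppose it: without it, (A.17) of that paper would fail for $\lambda=h$.

### 2.2. Covariance function estimation

Let $\bar B$, $\bar P$ and $h_\sigma$ be defined like $B$, $P$ and $h$, with $L$ basis functions in place of $K$. Put $\bar G_n=(n\bar N)^{-1}\sum_{i,j}\bar B(T_{ij})\bar B'(T_{ij})$. The penalty of [15], adapted from [16], is
$$
P_\sigma=\lambda_\sigma\bar G_n\otimes\bar P+\lambda_\sigma\bar P\otimes\bar G_n+\lambda_\sigma^2\bar P\otimes\bar P .
$$
Take weights $v_i>0$ with $\sum_iN_i(N_i-1)v_i=1$. Let $\widetilde e_{ij}=Y_{ij}-\widehat\mu(T_{ij})$, where $\widehat\mu$ may now be any estimator of $\mu$. The covariance estimator $\widehat\sigma$ is the function $f(s,t)=\{\bar B(s)\otimes\bar B(t)\}'\theta$ that minimizes
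$$
\sum_iv_i\sum_{j\ne l}\{\widetilde e_{ij}\widetilde e_{il}-f(T_{ij},T_{il})\}^2+\theta'P_\sigma\theta .
$$

## 3. Asymptotic properties of mean function estimator

**Assumption 1.** The $X_i$ are i.i.d. with mean zero and $\|\sigma\|<\infty$. The $\epsilon_{ij}$ are i.i.d. with mean zero and finite variance, and are independent of the $X_i$.

**Assumption 2.** $K\to\infty$, $K=O(n)$, $\lambda\to0$, and $\mu\in\mathcal C^p(\mathcal T)$.

Define
$$
h_e=h\vee\lambda^{1/(2q)},\qquad \tau_1=\sum_iN_iw_i^2,\qquad \tau_2=\sum_iN_i(N_i-1)w_i^2,\qquad V=\tau_1h_e^{-1}+\tau_2 .
$$
The two rates to be proved are
$$
\sup_{t\in\mathcal T}\mathbb E\big[\{\widehat\mu(t)-\mu(t)\}^2\mid\underline T\big]=O(K^{-2m})+o(K^{-2p})+O(\lambda^2h_e^{-2q})+O(V), \tag{3.1}
$$
$$
\|\widehat\mu-\mu\|=O(K^{-m})+o(K^{-p})+O(\lambda h_e^{-q})+O\{(V\log n)^{1/2}\}. \tag{3.2}
$$
The left side of (3.1) is at least $\mathbb E(\|\widehat\mu-\mu\|_{L_2}^2\mid\underline T)$, so (3.1) contains the $L_2$ rate. Under a fixed design the conditioning has no effect.

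### 3.1. Fixed common design

**Assumption 3 (Fixed common design).** $N_i=\bar N$, $T_{ij}=(j-1/2)/\bar N$ and $K\le c_0\bar N$, where $c_0$ is a sufficiently small constant depending only on $m$ and $q$.

**Theorem 3.1 (Mean function: $L_2$ convergence under fixed common design).** *Under Assumptions 1–3, (3.1) holds.*

**Assumption 4 (Uniform convergence).** For some $\tau>2$, $\mathbb E\|X_i\|^\tau+\mathbb E|\epsilon_{ij}|^\tau<\infty$ and
$$
n\max_iN_iw_i=O(1),\qquad h_e^{-1}(\log n/n)^{1-1/\tau}=O\{(V\log n)^{1/2}\}.
$$

**Theorem 3.2 (Mean function: uniform convergence under fixed common design).** *Under Assumptions 1–4, (3.2) holds almost surely.*

### 3.2. Random independent design

**Assumption 5 (Random independent design).** The $T_{ij}$ are i.i.d., independent of the $X_i$ and $\epsilon_{ij}$, with a density $\rho$ bounded away from zero and infinity on $\mathcal T$.

**Assumption 6 (Weights).** $\max_iw_i=o(h/\log n)$ and $\max_iN_i^2w_i^2=o(h_e^2V/\log n)$.

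**Theorem 3.3 (Mean function: $L_2$ convergence under random independent design).** *Under Assumptions 1, 2, 5 and 6, (3.1) holds almost surely.*

**Theorem 3.4 (Mean function: uniform convergence under random independent design).** *Under Assumptions 1, 2 and 4–6, (3.2) holds almost surely.*

**Remark.** The hypotheses of each theorem follow from those of its counterpart in [15]. Only Assumptions 4 and 6 need comment.

Since $h_e^2V=\tau_1h_e+\tau_2h_e^2\ge(\tau_1+\tau_2)h_e^2$, our Assumption 4 follows from Assumption 4 of [15] together with either Assumption 5 or Assumption 8 there.

Assumption 7(a) of [15] gives the first half of our Assumption 6. Parts (b) and (c) give the second half, because they imply, uniformly in $i$,
$$
N_i^2w_i^2=N_iw_i^2+N_i(N_i-1)w_i^2=o\{(\tau_1h+\tau_2h^2)/\log n\}.
$$
Three of the six conditions in Assumption 7 of [15] are not used, nor is any smoothness of $\rho$.

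## 4. Asymptotic properties of covariance function estimator

**Assumption 7.** $L\to\infty$, $L=O(n)$, $\lambda_\sigma\to0$, and $\sup_t\mathbb EX_i(t)^4+\mathbb E\epsilon_{ij}^4<\infty$. The derivatives $\partial_s^j\sigma$ and $\partial_t^j\sigma$, $0\le j\le p$, are continuous on $\mathcal T^2$.

Define $h_{\sigma,e}=h_\sigma\vee\lambda_\sigma^{1/(2q)}$ and
$$
\widetilde\tau_r=\sum_iv_i^2N_i(N_i-1)\cdots(N_i-r)\quad(r=1,2,3),\qquad \widetilde V=\widetilde\tau_1h_{\sigma,e}^{-2}+\widetilde\tau_2h_{\sigma,e}^{-1}+\widetilde\tau_3 .
$$

### 4.1. Assumptions on mean function estimator

Let $U_1$ and $U_2$ be non-random sequences tending to zero. We shall assume one of
$$
\sup_t\mathbb E\big[\{\widehat\mu(t)-\mu(t)\}^4\mid\underline T\big]=O(U_1^4)\quad\text{a.s.}, \tag{4.1}
$$
$$
\|\widehat\mu-\mu\|=O(U_2)\quad\text{a.s.} \tag{4.2}
$$
For the penalized spline, $U_2$ is supplied by (3.2). When fourth moments are bounded, Step 4 in Section A.1 shows that $U_1^2$ may be taken to be the rate in (3.1).

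### 4.2. Fixed common design

In this subsection, Assumption 3 is read with $L$ in place of $K$.

**Theorem 4.1 (Covariance function: $L_2$ convergence under fixed common design).** *Under Assumptions 1, 3 and 7 and condition (4.1),*
$$
\mathbb E(\|\widehat\sigma-\sigma\|_{L_2}^2\mid\underline T)=O(U_1^2)+O(L^{-2m})+o(L^{-2p})+O(\lambda_\sigma^2h_{\sigma,e}^{-2q})+O(\widetilde V). \tag{4.3}
$$

**Assumption 8 (Uniform convergence).** For some $\tau_\sigma>2$, $\mathbb E\|X_i\|^{2\tau_\sigma}+\mathbb E|\epsilon_{ij}|^{2\tau_\sigma}<\infty$ and
$$
n\max_iN_i(N_i-1)v_i=O(1),\qquad h_{\sigma,e}^{-2}(\log n/n)^{1-1/\tau_\sigma}=O\{(\widetilde V\log n)^{1/2}\}.
$$

**Theorem 4.2 (Covariance function: uniform convergence under fixed common design).** *Under Assumptions 1, 3, 7 and 8 and condition (4.2), almost surely,*
$$
\|\widehat\sigma-\sigma\|=O(U_2)+O(L^{-m})+o(L^{-p})+O(\lambda_\sigma h_{\sigma,e}^{-q})+O\{(\widetilde V\log n)^{1/2}\}. \tag{4.4}
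$$

### 4.3. Random independent design

**Assumption 9 (Weights).** $\max_iN_i(N_i-1)v_i=o(h_\sigma^2/\log n)$.

**Theorem 4.3 (Covariance function: $L_2$ convergence under random independent design).** *Under Assumptions 1, 5, 7 and 9 and condition (4.1), (4.3) holds with $O_{\mathbb P}$ and $o_{\mathbb P}$ in place of $O$ and $o$.*

**Theorem 4.4 (Covariance function: uniform convergence under random independent design).** *Under Assumptions 1, 5 and 7–9 and condition (4.2), (4.4) holds almost surely.*

These hypotheses again follow from those of [15]. In particular, our Assumption 8 follows from Assumption 11 there together with Assumption 12 or 14, and our Assumption 9 is half of Assumption 13 there.

## Appendix: Technical proofs

### A.1. Proofs of theorems for mean function estimation

**Notation.** Put $\rho=1$ under the fixed design, and define the non-random matrices
$$
G=\int_{\mathcal T}B(t)B'(t)\rho(t)\,dt,\qquad H=G+\lambda P .
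$$
Lemma A.1 below shows that every column $g$ of the symmetric matrix $H^{-1}$ satisfies
$$
\|g\|_{\max}\preceq h_e^{-1},\qquad h\|g\|_1\preceq1,\qquad h\|D^qg\|_1\preceq h_e^{-q}. \tag{A.1}
$$
Let $\phi_k(t)$ be the $k$th entry of $H^{-1}B(t)$. By (A.1), (B1) and the identity $g'Py=h(D^qg)'D^qy$,
$$
\|H^{-1}\|_\infty\preceq h^{-1},\qquad \|\phi_k\|\preceq h_e^{-1},\qquad \int|\phi_k|\rho\preceq1,\qquad \|H^{-1}Py\|_{\max}\preceq h_e^{-q}\|D^qy\|_{\max}. \tag{A.2}
$$
Under the random design, bounds that involve the design points are understood to hold almost surely for all large $n$.

**Proof of Theorems 3.1–3.4.**

*Step 1: the Gram matrix.* Both $G_n$ and $G$ have fewer than $2m$ nonzero entries in each row, and the entries of $G$ are $O(h)$.

Under the fixed design, an entry of $G_n$ is the midpoint rule for $\int B_kB_l$. The integrand has total variation at most 4, so the error is at most $4/\bar N\le4c_0h$.

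Under the random design, an entry of $G_n$ is a sum of independent terms in $[0,\max_iw_i]$, and its mean is the corresponding entry of $G$. By Assumption 6 and Lemma A.3(b), the errors are uniformly $o(h)$.

In either case $\|G_n\|_\infty\preceq h$ and, by (A.2), $\|H^{-1}(G_n-G)\|_\infty\le1/2$. Hence
$$
H_n^{-1}=AH^{-1},\qquad A=\{I+H^{-1}(G_n-G)\}^{-1},\qquad\|A\|_\infty\le2 .
$$
Set $s_{ik}=w_i\sum_j|\phi_k(T_{ij})|$. Since $\sum_{i,j}w_iB_l(T_{ij})$ is the $l$th row sum of $G_n$,
$$
\sum_is_{ik}\le\|H^{-1}\|_\infty\|G_n\|_\infty\preceq1. \tag{A.3}
$$

*Step 2: representation of the error.* Lemma A.2 gives a vector $\beta$ such that $\|D^q\beta\|_{\max}\preceq1$ and
$$
b_n:=\|\mu-B'\beta\|+\lambda h_e^{-q}=O(K^{-m})+o(K^{-p})+O(\lambda h_e^{-q}).
$$
The formula for $\widehat\theta$ yields $\widehat\theta-\beta=A(Z+z)$, where
$$
Z_k=\sum_i\zeta_{ik},\qquad \zeta_{ik}=w_i\sum_j\phi_k(T_{ij})e_{ij},
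$$
$$
z_k=\sum_{i,j}w_i\phi_k(T_{ij})(\mu-B'\beta)(T_{ij})-\lambda(H^{-1}P\beta)_k .
$$
By (A.2) and (A.3), $\|z\|_{\max}\preceq b_n$. Therefore, uniformly in $t$,
$$
\widehat\mu(t)-\mu(t)=\sum_ka_k(t)Z_k+O(b_n),\qquad\sum_k|a_k(t)|\le2, \tag{A.4}
$$
where $a(t)=A'B(t)$. Both $a(t)$ and the remainder depend only on the design. Because $\phi_k$ is non-random, $\zeta_{1k},\dots,\zeta_{nk}$ are independent and centered, both unconditionally and given $\underline T$.

*Step 3: the variance.* Minkowski's inequality gives $\mathbb E(\zeta_{ik}^2\mid\underline T)\preceq s_{ik}^2$. We claim that
$$
\max_k\sum_i\mathbb Es_{ik}^2\preceq V,\qquad\max_k\sum_is_{ik}^2\preceq V. \tag{A.5}
$$
Under the fixed design, $s_{ik}=\bar Nw_i\sum_{r}s_{rk}\preceq\bar Nw_i$ by (A.3). The claim follows because $\sum_i\bar N^2w_i^2=\tau_1+\tau_2\le V$.

Under the random design, (A.2) gives
$$
\sum_i\mathbb Es_{ik}^2=\tau_1\int\phi_k^2\rho+\tau_2\Big(\int|\phi_k|\rho\Big)^2\preceq V .
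$$
Also $s_{ik}^2\preceq\max_iN_i^2w_i^2h_e^{-2}=o(V/\log n)$ by Assumption 6. Lemma A.3(b) now gives the second bound in (A.5).

*Step 4: $L_2$ convergence.* By Step 3, $\max_k\mathbb E(Z_k^2\mid\underline T)\preceq V$. Minkowski's inequality applied to (A.4) gives (3.1). This proves Theorems 3.1 and 3.3.

If fourth moments are bounded, then likewise $\mathbb E(\zeta_{ik}^4\mid\underline T)\preceq s_{ik}^4$. Independence gives $\mathbb E(Z_k^4\mid\underline T)\preceq(\sum_is_{ik}^2)^2\preceq V^2$, so the bound in (4.1) holds with $U_1^2=b_n^2+V$.

*Step 5: uniform convergence.* Let
$$
\Gamma_i=1+\|X_i\|+\sup_{N\ge1}\frac1N\sum_{j\le N}|\epsilon_{ij}| . \tag{A.6}
$$
These variables are i.i.d. and do not depend on $n$. The averages in (A.6) form a reverse martingale, so Doob's $L_\tau$ maximal inequality gives $\mathbb E\Gamma_i^\tau<\infty$. By (A.2) and Assumption 4,
$$
|\zeta_{ik}|\preceq N_iw_ih_e^{-1}\Gamma_i\preceq h_e^{-1}\Gamma_i/n .
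$$
Step 3 gives $\sum_i\mathbb E\zeta_{ik}^2\preceq V$. Hence, by Lemma A.3(c) and Assumption 4,
$$
\max_k|Z_k|\preceq(V\log n)^{1/2}+h_e^{-1}(\log n/n)^{1-1/\tau}\preceq(V\log n)^{1/2}\quad\text{a.s.}
$$
Together with (A.4), this gives (3.2) and proves Theorems 3.2 and 3.4. $\square$

### A.2. Technical lemmas

**Lemma A.1.** *If $h_e\le1/2$, every column $g$ of $H^{-1}$ satisfies (A.1). The constants depend only on $m$, $q$ and the bounds on $\rho$.*

**Proof.** Write $|y|_h=h^{1/2}\|y\|_2$ for a vector of any length, and $\|y\|_H=(y'Hy)^{1/2}$ for $y\in\mathbb R^K$. We have $y'Gy\simeq|y|_h^2$ by (B2). Moreover, $\lambda\le h_e^{2q}\le\lambda+h^{2q}$ and $h^q|D^qy|_h\le2^q|y|_h$. Therefore
$$
\|y\|_H\simeq|y|_h+h_e^q|D^qy|_h. \tag{A.7}
$$

*A Sobolev inequality.* We first check that
$$
h_e^{1/2}\|y\|_{\max}+h_e^{q-1}|D^{q-1}y|_h\preceq\|y\|_H. \tag{A.8}
$$
Let $f$ be the spline of order $q+1$ with coefficients $y$ on $[0,(K-q)h]$, an interval of length at least $1/2$. By (B2) and (B3), $\|f\|\simeq\|y\|_{\max}$ and $\|f^{(j)}\|_{L_2}\simeq|D^jy|_h$ for $0\le j\le q$. Cut the interval into pieces $J$ with lengths between $h_e$ and $2h_e$. On each piece,
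$$
h_e^{j+1/2}\sup_J|f^{(j)}|\preceq\|f\|_{L_2(J)}+h_e^q\|f^{(q)}\|_{L_2(J)},\qquad0\le j<q .
$$
To see this, rescale $J$ to unit length. Then $f$ is a polynomial of degree less than $q$ plus a Taylor remainder whose derivatives of orders $0,\dots,q-1$ are bounded by $\|f^{(q)}\|_{L_2(J)}$, and all norms on such polynomials are equivalent. The case $j=0$ bounds the first term of (A.8). The case $j=q-1$, squared and summed over $J$, bounds the second.

*The unweighted bound.* Let $g$ be the $k$th column of $H^{-1}$, so that $y'Hg=y_k$ for all $y$. By (A.8),
$$
\|g\|_H^2=g_k\le\|g\|_{\max}\preceq h_e^{-1/2}\|g\|_H .
$$
Hence $\|g\|_H\preceq h_e^{-1/2}$ and $\|g\|_{\max}\preceq h_e^{-1}$.

*The weighted bound.* Put $x_l=(l-k)h/h_e$. Let $M$ multiply the $l$th entry of a vector, of any length, by $x_l$. Since $x_l$ is linear in $l$, the product rule for differences has only two terms:
$$
D^qMy=MD^qy+Ry,\qquad(Ry)_l=qh_e^{-1}(D^{q-1}y)_{l+1}. \tag{A.9}
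$$
By (A.8), $h_e^q|Ry|_h\preceq\|y\|_H$.

Let $u=Mg$. The weight vanishes at $k$, so $u'MHg=(Mu)_k=0$. Using (A.9), we obtain
$$
\|u\|_H^2=u'(HM-MH)g=u'(GM-MG)g+\lambda h\{(D^qu)'Rg-(Ru)'D^qg\}.
$$
The matrix $GM-MG$ is banded, with entries $G_{lr}(x_r-x_l)=O(h)$. So the first term is $O(|u|_h|g|_h)$. Since $\lambda\le h_e^{2q}$, the second term is $O(\|u\|_H\|g\|_H)$ by (A.7) and the bound on $R$. Consequently,
$$
\|Mg\|_H\preceq\|g\|_H\preceq h_e^{-1/2}. \tag{A.10}
$$

*The $\ell_1$ bounds.* Since $h\sum_l(1+x_l^2)^{-1}\le h+\pi h_e$, the Cauchy–Schwarz inequality gives
$$
h\|y\|_1\preceq h_e^{1/2}(|y|_h+|My|_h).
$$
For $y=g$, the right side is $O(1)$ by (A.7) and (A.10). For $y=D^qg$, we have $My=D^qMg-Rg$, so the right side is $O(h_e^{-q})$ by (A.7), (A.10) and the bound on $R$. $\square$

The next lemma is the usual quasi-interpolation argument; compare [4, Chapter XII]. We write $\omega$ for the modulus of continuity.

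**Lemma A.2.** *There is a linear map $f\mapsto\beta(f)\in\mathbb R^K$, whose entries are finite combinations of values of $f$, such that $\|\beta(f)\|_{\max}\preceq\|f\|$ and, for $f\in\mathcal C^p(\mathcal T)$,*
$$
\|D^q\beta(f)\|_{\max}\preceq\|f^{(q)}\|,\qquad
\|f-B'\beta(f)\|\preceq\begin{cases}h^m\|f^{(m)}\|,&p\ge m,\\ h^p\,\omega(f^{(p)},2mh),&p<m.\end{cases}
$$

**Proof.** For each $k$, choose a knot interval $J_k\subset\mathcal T$ in the support of $B_k$. Interpolate $f$ at the midpoints of $m$ equal parts of $J_k$ by a polynomial of degree less than $m$. Let $\beta_k(f)$ be the coefficient of $B_k$ in that polynomial. By (B2) and scaling, $|\beta_k(f)|\preceq\sup_{J_k}|f|$.

If $f$ is a polynomial of degree less than $m$, then $B'\beta(f)=f$. If its degree is less than $q$, then $D^{q-1}\beta(f)$ is the coefficient vector of a constant by (B3), so $D^q\beta(f)=0$.

Each of the functionals $h^q\{D^q\beta(f)\}_k$ and $f(t)-B'(t)\beta(f)$ is bounded by a constant times the supremum of $|f|$ over an interval of length at most $2mh$. Subtract from $f$ a Taylor polynomial on that interval, of degree $q-1$ for the first functional and of degree $p\wedge(m-1)$ for the second. This does not change the functional, and the remainder gives the stated bound. $\square$

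**Lemma A.3.** *For each $n$, let $k$ range over at most $n^c$ values, with $c$ fixed. For each $k$, let $(\xi_{ik})_i$ be a finite family of independent variables. Put $S=\max_k|\sum_i(\xi_{ik}-\mathbb E\xi_{ik})|$, and let $b,\nu,s$ be non-random numbers depending on $n$. The following hold almost surely.*

*(a) If $|\xi_{ik}|\le b$ and $\sum_i\mathbb E\xi_{ik}^2\le\nu$, then $S\preceq(\nu\log n)^{1/2}+b\log n$.*

*(b) If $0\le\xi_{ik}\le b$, $\sum_i\mathbb E\xi_{ik}\le s$ and $b=o(s/\log n)$, then $S=o(s)$.*

*(c) Let $\Gamma_1,\Gamma_2,\dots$ be nonnegative i.i.d. variables, not depending on $n$, with $\mathbb E\Gamma_1^\tau<\infty$ for some $\tau>1$. Suppose that for each $k$ the pairs $(\xi_{ik},\Gamma_i)$, $1\le i\le n$, are independent. If $|\xi_{ik}|\le b\Gamma_i/n$ and $\sum_i\mathbb E\xi_{ik}^2\le\nu$, then*
$$
S\preceq(\nu\log n)^{1/2}+b(\log n/n)^{1-1/\tau}.
$$

**Proof.** (a) Bernstein's inequality and a union bound give
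$$
\mathbb P\{S>(2\nu x)^{1/2}+2bx\}\le2n^ce^{-x}.
$$
Take $x=(c+2)\log n$ and apply the Borel–Cantelli lemma.

(b) Apply (a) with $\nu=bs$.

(c) Let $\gamma=(n/\log n)^{1/\tau}$. By (a), the variables $\xi_{ik}1_{\{\Gamma_i\le\gamma\}}$ contribute at most a constant times $(\nu\log n)^{1/2}+b\gamma\log n/n$. The remaining parts and their means contribute at most
$$
b\gamma^{1-\tau}\,\frac1n\sum_{i\le n}(\Gamma_i^\tau+\mathbb E\Gamma_i^\tau)\preceq b\gamma^{1-\tau},
$$
by the strong law. Finally, $\gamma\log n/n=\gamma^{1-\tau}=(\log n/n)^{1-1/\tau}$. $\square$

### A.3. Proofs of theorems for covariance function estimation

**Notation.** In this subsection $B,P,G,H,h,h_e,\lambda$ and $\phi_k$ are built from $L$ and $\lambda_\sigma$. For $\kappa=(k_1,k_2)$, put
$$
B_{ijl}=B(T_{ij})\otimes B(T_{il}),\qquad\phi_{\kappa,ijl}=\phi_{k_1}(T_{ij})\phi_{k_2}(T_{il}),\qquad s_{i\kappa}=v_i\sum_{j\ne l}|\phi_{\kappa,ijl}| .
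$$
The coefficient vector of $\widehat\sigma$ is $H_{\sigma,n}^{-1}\sum_iv_i\sum_{j\ne l}B_{ijl}\widetilde e_{ij}\widetilde e_{il}$, where
$$
H_{\sigma,n}=G_{\sigma,n}+P_\sigma,\qquad G_{\sigma,n}=\sum_iv_i\sum_{j\ne l}B_{ijl}B_{ijl}' .
$$

**Proof of Theorems 4.1–4.4.** We follow the same five steps.

*Step 1: the Gram matrices.* We show that
$$
\|\bar G_n-G\|_\infty\preceq\delta h,\qquad\|G_{\sigma,n}-\bar G_n\otimes\bar G_n\|_\infty\preceq\delta h^2, \tag{A.11}
$$
with $\delta=c_0$ under the fixed design and $\delta=o(1)$ under the random design.

The first bound is Step 1 of Section A.1 with the weights $(n\bar N)^{-1}$. Under the random design, these weights are small enough because $n^{-1}\le\max_iN_i(N_i-1)v_i=o(h^2/\log n)$.

For the second bound under the fixed design, use the identity
$$
G_{\sigma,n}-\bar G_n\otimes\bar G_n=\frac1{\bar N-1}\Big(\bar G_n\otimes\bar G_n-\frac1{\bar N}\sum_jB_{1jj}B_{1jj}'\Big).
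$$
The matrix $\bar N^{-1}\sum_jB_{1jj}B_{1jj}'$ has nonnegative entries, and its row sums are entries of $\bar G_n$. So the right side has norm $O(h/\bar N)=O(c_0h^2)$.

Under the random design, each entry of $G_{\sigma,n}$ is a sum over subjects of independent terms in $[0,N_i(N_i-1)v_i]$. Its mean is the corresponding entry of $G\otimes G$, which is $O(h^2)$. Each row has a bounded number of nonzero entries, so Lemma A.3(b) gives $\|G_{\sigma,n}-G\otimes G\|_\infty=o(h^2)$. This completes the proof of (A.11).

Put $F=H^{-1}(\bar G_n+\lambda P)=I+H^{-1}(\bar G_n-G)$. By the form of $P_\sigma$,
$$
(H^{-1}\otimes H^{-1})H_{\sigma,n}=F\otimes F+(H^{-1}\otimes H^{-1})(G_{\sigma,n}-\bar G_n\otimes\bar G_n)=:I+E .
$$
The matrix $H^{-1}$ and the matrices in (A.11) are symmetric. Hence (A.2) and (A.11) give $\|E\|_\infty+\|E'\|_\infty\preceq\delta$. For small $\delta$, it follows that
$$
H_{\sigma,n}^{-1}=A(H^{-1}\otimes H^{-1}),\qquad\|A\|_\infty\le2,\qquad\|A\|_{\rm op}\le(\|A\|_\infty\|A'\|_\infty)^{1/2}\le2,
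$$
where $A=(I+E)^{-1}$. As in (A.3), $\sum_is_{i\kappa}\le\|H^{-1}\|_\infty^2\|G_{\sigma,n}\|_\infty\preceq1$.

*Step 2: representation of the error.* Apply the map of Lemma A.2 to each argument of $\sigma$ in turn, obtaining $\beta\in\mathbb R^{L^2}$. By that lemma, $(D^q\otimes I)\beta$ and $(I\otimes D^q)\beta$ have bounded entries. Let $\Pi_s$ and $\Pi_t$ denote the map $f\mapsto B'\beta(f)$ in the two arguments. Then, uniformly on $\mathcal T^2$,
$$
\sigma-\Pi_s\Pi_t\sigma=(\sigma-\Pi_s\sigma)+\Pi_s(\sigma-\Pi_t\sigma)=O(h^m)+o(h^p).
$$
Moreover,
$$
(H^{-1}\otimes H^{-1})P_\sigma=(H^{-1}\bar G_n)\otimes(\lambda H^{-1}P)+(\lambda H^{-1}P)\otimes F .
$$
Both $\|H^{-1}\bar G_n\|_\infty$ and $\|F\|_\infty$ are bounded. By (A.2), this matrix therefore maps $\beta$ to a vector with entries $O(\lambda h_e^{-q})$. Exactly as for (A.4), we obtain
$$
\widehat\sigma(s,t)-\sigma(s,t)=\{B(s)\otimes B(t)\}'A(Z+W)+O(\widetilde b_n) \tag{A.12}
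$$
uniformly in $(s,t)$. Here $\widetilde b_n=O(L^{-m})+o(L^{-p})+O(\lambda h_e^{-q})$ is non-random, $Z_\kappa=\sum_i\zeta_{i\kappa}$, and
$$
\zeta_{i\kappa}=v_i\sum_{j\ne l}\phi_{\kappa,ijl}\{e_{ij}e_{il}-\sigma(T_{ij},T_{il})\},\qquad
W_\kappa=\sum_iv_i\sum_{j\ne l}\phi_{\kappa,ijl}(\widetilde e_{ij}\widetilde e_{il}-e_{ij}e_{il}).
$$

*Step 3: the variance.* The $\zeta_{i\kappa}$ are independent over $i$ and centered, both unconditionally and given $\underline T$. Minkowski's inequality gives $\mathbb E(\zeta_{i\kappa}^2\mid\underline T)\preceq s_{i\kappa}^2$. We claim that
$$
\sum_i\mathbb Es_{i\kappa}\preceq1,\qquad\sum_i\mathbb Es_{i\kappa}^2\preceq\widetilde V. \tag{A.13}
$$
Under the fixed design, $s_{i\kappa}=\bar N(\bar N-1)v_i\sum_rs_{r\kappa}\preceq\bar N(\bar N-1)v_i$. The claim follows from
$$
\sum_i\bar N^2(\bar N-1)^2v_i^2=2\widetilde\tau_1+4\widetilde\tau_2+\widetilde\tau_3 .
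$$
Under the random design, the first bound follows from $\int|\phi_k|\rho\preceq1$. For the second, expand $s_{i\kappa}^2$. By (A.2), two ordered pairs with $r$ indices in common contribute $O(v_i^2h_e^{-r})$ to the expectation. Counting the pairs gives a total of order $2\widetilde\tau_1h_e^{-2}+4\widetilde\tau_2h_e^{-1}+\widetilde\tau_3$.

*Step 4: $L_2$ convergence.* Write $d=\widehat\mu-\mu$, so that
$$
\widetilde e_{ij}\widetilde e_{il}-e_{ij}e_{il}=d(T_{ij})d(T_{il})-d(T_{ij})e_{il}-e_{ij}d(T_{il}). \tag{A.14}
$$
By (4.1) and the Cauchy–Schwarz inequality, this has conditional second moment $O(U_1^2)$. Since $\sum_is_{i\kappa}\preceq1$, Minkowski's inequality gives $\max_\kappa\mathbb E(W_\kappa^2\mid\underline T)=O(U_1^2)$.

By (B1) and Jensen's inequality, $\|(B\otimes B)'y\|_{L_2}^2\le h^2\|y\|_2^2$. Using $\|A\|_{\rm op}\le2$ in (A.12), we get
$$
\mathbb E(\|\widehat\sigma-\sigma\|_{L_2}^2\mid\underline T)=O\Big(\widetilde b_n^2+U_1^2+h^2\sum_\kappa\sum_is_{i\kappa}^2\Big).
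$$
By (A.13), the last term has expectation $O(\widetilde V)$. Under the fixed design it is non-random, which proves Theorem 4.1. Under the random design, Markov's inequality proves Theorem 4.3.

*Step 5: uniform convergence.* Let
$$
\xi_{i\kappa}=v_i\sum_{j\ne l}|\phi_{\kappa,ijl}|(1+|e_{ij}|+|e_{il}|).
$$
With $\Gamma_i$ as in (A.6), Assumption 8 and (A.13) give $\mathbb E(\Gamma_i^2)^{\tau_\sigma}<\infty$ and
$$
|\zeta_{i\kappa}|+\xi_{i\kappa}\preceq h_e^{-2}\Gamma_i^2/n,\qquad\sum_i\mathbb E(\zeta_{i\kappa}^2+\xi_{i\kappa}^2)\preceq\widetilde V,\qquad\sum_i\mathbb E\xi_{i\kappa}\preceq1 .
$$
Put $r_n=(\widetilde V\log n)^{1/2}$. Apply Lemma A.3(c) to both families, with $\Gamma_i^2$ in place of $\Gamma_i$. By Assumption 8, almost surely,
$$
\|Z\|_{\max}\preceq r_n,\qquad\max_\kappa\sum_i\xi_{i\kappa}\preceq1+r_n .
$$
By (4.2), $\|d\|\le1$ for large $n$. Then (A.14) gives
$$
\|W\|_{\max}\le\|d\|\max_\kappa\sum_i\xi_{i\kappa}=O(U_2+r_n).
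$$
Since $\|A\|_\infty\le2$, (A.12) yields (4.4). This proves Theorems 4.2 and 4.4. $\square$
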